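\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}

\begin{document}

\title{The Optimality Gap of Least Received Scheduling in Chunked Network Coding Broadcast to Many Receivers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A base station broadcasts $b$ batches of $K$ packets to $N$ receivers by chunked random linear network coding. The channels are i.i.d.\ ON/OFF with a fixed ON probability $p\in(0,1)$, their current states are known, and batches are received in order. Skevakis, Lambadaris and Halabian asserted that the \textit{Least Received (LR)} policy minimizes the expected completion time. We show that, once $N$ exceeds a threshold depending only on $p$, this fails for every $K$ and every $b\ge2$, and we determine the order of the loss. It is $\Theta((b-1)s\ln\Lambda)$, where
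\[
s=1+\frac1p\sqrt{\frac{(1-p)K}{2\ln N}},\qquad \Lambda=\ln\ln N+\min\Big\{\frac{K}{\ln N},\,\ln^2N\Big\}.
\]
The leading constant tends to $1$ as $N\to\infty$ if $K\ge(\ln N)^{1+\varepsilon}$ for a fixed $\varepsilon>0$. An explicit policy recovers a constant fraction of the loss for every $K$. When $K\ge(\ln N)^3(\ln\ln N)^2$ this policy is optimal up to $O(s)$ slots per batch, whereas LR loses $(b-1)s(2\ln\ln N+O(1))$ slots in total.
\end{abstract}

\section{Introduction}

File broadcast over lossy wireless links is a standard application of random linear network coding (RLNC) \cite{ho}. Any $K$ independent combinations of $K$ source packets determine them, so one transmission can help receivers that have lost different packets. Because the cost of decoding grows with $K$, a large file is cut into chunks, or batches, which are encoded separately \cite{chunk}. Receivers then finish a batch at different times, and the base station has to choose in every slot which batch to serve.

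Skevakis and Lambadaris \cite{sl1} considered receivers that accept batches only in order and a base station that knows which receivers are connected. They proposed the \textit{Least Received (LR)} policy, which serves the earliest batch that a connected receiver needs, and in \cite{sl2} they proved it optimal for two receivers. The main theorem of Skevakis, Lambadaris and Halabian \cite{slh} (see also \cite{slhj}) asserts its optimality for any number of receivers.

That assertion is incorrect, as a small example in Section~\ref{sec:problem} shows. We replace it with a theorem that measures the distance of LR from the optimum for a fixed channel parameter and all large $N$, uniformly in the batch size and the file length.

\subsection{Contributions and Related Work}

In this setting, the contributions are:
\begin{enumerate}
\item A two-sided estimate of the expected completion time of LR.
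\item A policy, \textit{Straggler Thinning (ST)}, that is strictly faster than LR for every batch size whenever there are at least two batches. Near the end of a batch, it reserves for the remaining receivers those slots in which their channels are unusually good, and gives the other slots to the next batch.
\item Lower bounds for all policies. They show that the gain of ST has the best possible order for every $K$, and the best possible leading constant for $K\ge(\ln N)^{1+\varepsilon}$.
\end{enumerate}

Two further lines of work are relevant. The first concerns a single batch, whose completion time is a maximum of negative binomial variables. It was analyzed by Eryilmaz et al.\ \cite{ery}, Swapna et al.\ \cite{swapna}, and Xie and Weber \cite{xie}. No choice between batches arises there. Our Lemma~\ref{lem:tail} consists of classical estimates of this kind, in the uniform form that we need.

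The second concerns the selection of favorable random samples. Gopala and El Gamal \cite{gopala} studied opportunistic multicast scheduling over fading channels. Dwivedi et al.\ \cite{thin} showed that randomized online rejection, or \textit{thinning}, can correct many statistics of a sample at once. The weighted acceptance rule of ST adapts this idea. In our problem the rejected slots must also be put to use.

Section~\ref{sec:model} gives the model and the theorem, and Section~\ref{sec:proof} gives the proof. Section~\ref{sec:cons} draws consequences for the completion time, and Section~\ref{sec:concl} concludes. Two technical lemmas are proved in the appendices.

\section{Problem Statement - Main Results}\label{sec:model}

\subsection{System Model}

The model is that of \cite{slh}.

\textit{Base Station:} The file has $F=bK$ packets, in $b$ batches of size $K$. In each slot the base station observes all current channel states and then sends an encoded packet of one batch.

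\textit{Channel:} In each slot each receiver is ON with probability $p\in(0,1)$, independently across slots and receivers. We write $q=1-p$. A receiver keeps its channel after it has finished.

\textit{Receivers:} A receiver that has accepted $x$ packets has batch ID $\lfloor x/K\rfloor+1$. It accepts the transmitted packet exactly when it is ON and the batch equals its ID. Any $K$ accepted packets decode a batch. The completion time $T$ is the number of slots until every receiver has accepted $F$ packets.

\textit{Batch Scheduling Policy:} A policy may use the past, the current channel states and independent randomness. It is \textit{feasible} if some receiver accepts a packet whenever an unfinished receiver is ON. If none is ON, we regard the batch with the smallest current ID as sent. LR sends the smallest ID among the unfinished ON receivers.

\subsection{Problem Statement}\label{sec:problem}

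Let $T^*$ be the infimum of $\E T$ over feasible policies. We wish to determine $\E T^{LR}-T^*$.

This difference need not be zero. Take $N=6$, $K=1$, $b=2$ and $p=1/2$. With positive probability, exactly five receivers are ON in the first slot and all six are ON in the second. LR sends batch 1 again, after which every receiver needs one packet. The expected remaining time is
\[
\sum_{k=1}^6(-1)^{k+1}\binom6k\frac1{1-2^{-k}}=12-20+\frac{160}{7}-16+\frac{192}{31}-\frac{64}{63}>4.03 .
\]
Sending batch 2 instead leaves one receiver that needs two packets, and the expected remaining time is $4$. The argument of \cite{slh} breaks in the proof of its Lemma 1. There a pair of channel states (ON, OFF) is changed to (OFF, ON) without the reverse change, which does not preserve the law of the channels.

\subsection{Main Result}

Throughout, $p$ is fixed. The positive constants $c,C$ and those implied by $O(\cdot)$ depend only on $p$, and $f\asymp g$ means $cg\le f\le Cg$. Put
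\[
\ell=\ln N,\quad \ell_2=\ln\ell,\quad \ell_3=\ln\ell_2,\qquad
s=1+\frac1p\sqrt{\frac{qK}{2\ell}},\qquad \Lambda=\ell_2+\min\Big\{\frac K\ell,\ell^2\Big\}.
\]
Let $X$ be the number of Bernoulli($p$) trials needed for $K$ successes. Let $\tau_n$ be the expected maximum of $n$ independent copies of $X$. Thus $\tau=\tau_N$ is the expected time to broadcast one batch.

\begin{theorem}\label{thm}
For every $p\in(0,1)$ there is $N_0$ such that the following holds for all $N\ge N_0$, $K\ge1$ and $b\ge1$. First,
\begin{equation}\label{eq:LR}
b\tau-Cbs\le \E T^{LR}\le b\tau .
\end{equation}
Second, let $\Gamma$ be either $\E T^{LR}-T^*$ or $\E T^{LR}-\E T^{ST}$, where ST is the feasible policy of Section~\ref{sec:ST}. Then
\begin{enumerate}
\item[(i)] $\Gamma\asymp(b-1)\,s\ln\Lambda$;
\item[(ii)] $\Gamma=(b-1)\,s\,(\ln\Lambda+O(\ell_3))$;
\item[(iii)] if $K\ge\ell^3\ell_2^2$, then $\Gamma=(b-1)\,s\,(2\ell_2+O(1))$.
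\end{enumerate}
\end{theorem}

For $b\ge2$ and $K=O(\ln N)$, LR therefore loses $\Theta(\ln\ln\ln N)$ slots per batch. For $K\ge(\ln N)^{1+\varepsilon}$ we have $\ell_3=o(\ln\Lambda)$, so (ii) gives the leading constant.

\section{Proof of Theorem \ref{thm}}\label{sec:proof}

\subsection{Notation - Definitions}

We assume that $N$ is large in terms of $p$, and use the following notation.
\begin{itemize}
\item $x_+=\max\{x,0\}$, and $\|\cdot\|$ is the Euclidean norm.
\item $Z_t$ is a Binomial$(t,p)$ variable, and $Q(t)=\PP(Z_t<K)=\PP(X>t)$.
\item $t_L=\min\{t:NQ(t)\le L\}$ for $1\le L<N$, and $t_*=t_{\sqrt N}$. Since $Q(t+1)\ge qQ(t)$, we have $qL\le NQ(t_L)\le L$.
\item $\Delta=\tau-K/p$.
\item $n_j$ is the number of slots in which batch $j$ is sent, so that $T=\sum_jn_j$.
\item The \textit{need} of a receiver for a batch is the number of packets of that batch that it still lacks.
\end{itemize}

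\begin{lemma}\label{lem:tail}
The following hold uniformly in $K$.
\begin{enumerate}
\item[(a)] If $t_*\le t\le t_1$, then $pt-K\asymp s\ell$, $\ t\asymp s^2\ell$ and $\ln(Q(t)/Q(t+1))\asymp1/s$.
\item[(b)] If $t\ge t_*$, then $Q(t+1)\le(1-c/s)Q(t)$, and $\PP(K-Z_t>x)\le(1-c/s)\PP(K-Z_t\ge x)$ for all integers $x\ge1$.
\item[(c)] If $1\le L\le\ell^3$, then $t_1-t_L=s\ln L+O(s+\ln L)$.
\item[(d)] Let $pN/2\le n\le N$ and $1\le L\le\ell^3$ be integers. The $L$-th largest $X_{(L)}$ of $n$ independent copies of $X$ satisfies $\E(t_L-X_{(L)})_+=O(s)$. Also $\E(X_{(1)}-t_1)_+=O(s)$. In particular, $\tau_n=t_1+O(s)$ and $\Delta\asymp s\ell$.
\end{enumerate}
\end{lemma}
The proof is in Appendix~\ref{app:tail}.

\subsection{Roadmap of the proof}

After $t_L$ transmissions of a batch in slots chosen without regard to the channels, about $L$ receivers have not decoded it. They account for the last $t_1-t_L$ transmissions. The question is how large a group $L$ can be finished cheaply by choosing slots well.

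We first show that LR saves only $O(s)$ slots per batch. We then construct ST and bound its completion time. Finally we bound all policies from below. For $s\le\ell$ we count the sets of slots that a policy can assign to a batch. For $s\ge\ell$ we count the ON slots in which receivers accept nothing.

\subsection{Theorem \ref{thm} - Details of the proof}

\subsubsection{\textbf{The LR policy}}

\begin{lemma}\label{lem:LR}
Let $S$ be Binomial$(N,p)$. Then $b\,\E[\tau_S\mid S\ge1]\le\E T^{LR}\le b\tau$.
\end{lemma}

\begin{proof}
Once everyone has decoded batch $j-1$, every receiver with ID $j$ is served whenever it is ON. This gives the upper bound.

For the lower bound, generate a separate i.i.d.\ array of channel states for each ID, and let each receiver use the array of its current ID. This does not change the law of the system. Call a slot \textit{open to $j$} if no receiver with ID less than $j$ is ON. Under LR, arrays $1,\dots,j-1$ determine the slots open to $j$ and the time at which each receiver attains ID $j$. Condition on these arrays and number the open slots consecutively.

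Receiver $i$ has ID $j$ during an interval $J_i$ of open slots, and the lengths $|J_i|$ are independent copies of $X$. Let $m_k$ be the number of intervals that contain $k$. It is determined before open slot $k$, and a packet of batch $j$ is accepted in that slot with conditional probability $1-q^{m_k}$. Let $A$ be an independent random set containing each receiver independently with probability $p$. The expected number of slots in which a packet of batch $j$ is accepted is
\[
\E\sum_k(1-q^{m_k})=\E\Big|\bigcup_{i\in A}J_i\Big|\ge(1-q^N)\,\E[\tau_S\mid S\ge1].
\]
The sum of these numbers over $j$ is at most the expected number of slots up to $T^{LR}$ in which some receiver is ON. By Wald's identity the latter is $(1-q^N)\E T^{LR}$.
\end{proof}

We have $\tau_S\ge\tau-O(s)$ if $S\ge pN/2$, by Lemma~\ref{lem:tail}(d), and $\tau_S\ge\tau-\Delta$ whenever $S\ge1$. Since $\PP(S<pN/2)\le\exp(-cN)$, this proves \eqref{eq:LR}. For $b=1$ all feasible policies coincide and $\Gamma=0$. From now on $b\ge2$.

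\subsubsection{\textbf{The ST policy}}\label{sec:ST}

The policy has integer parameters $\theta,w$ and an acceptance rule, all chosen below. It works in rounds $j=1,\dots,b$.
\begin{itemize}
\item \textit{Plain stage.} Send batch $j$ until it has been sent $\theta$ times, counting its transmissions in the previous round. Let $r_i$ be the need of receiver $i$ for batch $j$ at this point, and let $B_j=\{i:r_i>0\}$.
\item \textit{Thinning stage} (omitted if $j=b$). For up to $w$ slots, send batch $j$ if the rule accepts the slot, and batch $j+1$ otherwise. The rule uses only the numbers $r_i$, the current channels of $B_j$ and fresh randomness. It is nondecreasing in each channel state.
\item \textit{Final stage.} Send batch $j$.
\end{itemize}
The round ends as soon as the plain stage is over and everyone has decoded batch $j$. To simplify the analysis, members of $B_j$ discard the first $w$ transmissions of batch $j+1$.

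To obtain a feasible policy, the base station runs this scheme on virtual packet counters. If the prescribed batch is useless to every actual ON receiver, it sends the choice of LR instead. Actual counters never fall below virtual ones. Indeed, if the two counters of a receiver are equal and the virtual one increases, then the prescribed batch is useful to that receiver, so it is sent and accepted. It therefore suffices to analyze the virtual system.

\begin{lemma}\label{lem:round}
If $t_{N^{1/3}}+w\le\theta\le t_1$, then $\E n_j\le\E\min\{n_1,t_1\}+O(s)$ for $j<b$, and $\E n_b\le t_1+O(s)$.
\end{lemma}

\begin{proof}
Put $B_0=\emptyset$. Transmissions $w+1,\dots,\theta$ of batch $j$ belong to the plain stage of round $j$. Hence, given the earlier rounds, each receiver belongs to $B_j$ with probability at most $Q(\theta-w)\le N^{-2/3}$. It follows that $\PP(B_{j-1}\cap B_j\ne\emptyset)\le N^{-1/3}$.

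Receivers outside $B_{j-1}$ decoded batch $j-1$ before batch $j$ was first sent, and their channels do not influence the rest of round $j-1$. Given $B_{j-1}$, their states in the first $\theta$ transmissions of batch $j$ are thus i.i.d.\ Bernoulli($p$). If we give the members of $B_{j-1}$ independent fictitious trials in place of the $w$ discarded ones, the needs become independent copies of $(K-Z_\theta)_+$, as in round 1. They equal the $r_i$ unless $B_{j-1}\cap B_j\ne\emptyset$. Since $n_j\ge\theta$, for $j<b$ we obtain
\[
\E\min\{n_j,t_1\}\le\E\min\{n_1,t_1\}+N^{-1/3}(t_1-\theta),
\]
and the last term is $O(s)$.

By monotonicity of the rule, each receiver is ON with conditional probability at least $p$ in each later transmission of batch $j$. A union bound gives $\PP(n_j>t)\le NQ(t)+N^{1/3}Q(t-w)$ for all $j\le b$ and $t\ge\theta$. Summing over $t\ge t_1$ with Lemma~\ref{lem:tail}(b) yields $\E(n_j-t_1)_+=O(s)$.
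\end{proof}

By Lemma~\ref{lem:tail}(a), $t_L-t_{N^{1/3}}\ge cs\ell$ for $1\le L\le\ell^3$. Both choices of parameters below therefore satisfy the hypothesis of Lemma~\ref{lem:round}.

\medskip\noindent\textit{Case 1) $s\le\ell_2$.}

Take $L=\ell_2/(8\ln(1/p))$, $\theta=t_L$ and $w=\lceil\sqrt\ell\rceil$. Accept a slot when all members of $B_j$ are ON. Lemma~\ref{lem:tail}(a) gives $t_1-\theta\asymp s\ell_3$.

By Chebyshev's inequality, $|B_1|\le2L$ with probability at least $1-1/L$. In that event each slot is acceptable with probability at least $p^{2L}=\ell^{-1/4}$, so $w$ slots contain at least $t_1-\theta$ acceptable ones except with probability $O(\ell^{-1/4})$. Hence $\min\{n_1,t_1\}\le\theta+\max_ir_i$ with probability $1-O(1/L)$.

Without thinning, receiver $i$ would need on average $r_i/p$ further slots. Jensen's inequality and Lemma~\ref{lem:tail}(d) thus give $\E\max_ir_i\le p\,\E(X_{(1)}-\theta)_+\le p(t_1-\theta)+O(s)$. Therefore $\E\min\{n_1,t_1\}\le t_1-q(t_1-\theta)+O(s)$, and
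\begin{equation}\label{eq:up1}
\E T^{ST}\le b\tau-c(b-1)s\ell_3 .
\end{equation}

\medskip\noindent\textit{Case 2) $s>\ell_2$.}

With sufficiently small constants $\varepsilon_1,\varepsilon_2\in(0,1)$, take
\[
w=\big\lfloor\varepsilon_1\min\{s^2/\ln s,\ s\ell\}\big\rfloor,\qquad L=\varepsilon_2(w/s)^2,\qquad\theta=t_L-w .
\]
Then $L\le\min\{s^2,\ell^2\}$, and both $L$ and $w/s$ tend to infinity with $N$. Put $e_i=(r_i-\lceil pw\rceil)_+$ and $v=e/(2\|e\|)$, with $v=0$ if $e=0$. Let $\xi_i\in\{0,1\}$ be the current channel states and let $U$ be a fresh uniform variable on $[-1,1]$. Accept the slot when
\begin{equation}\label{eq:rule}
\sum_iv_i(\xi_i-p)\ge U .
\end{equation}

\noindent\textbf{Claim:} If $y=\lceil As\rceil$ for a large constant $A$, then $\PP(n_1>t_L+y)=O(1/L)$.

To prove this, let the thinning stage run for all $w$ slots and let the final stage continue indefinitely. This changes no decoding time in round 1. Note that $y\le w$ and $y^2/w\ge A^2\ln s$.

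We first bound $\|e\|$. The binomial median satisfies $\PP(Z_w\le\lceil pw\rceil)\ge1/2$, so $\PP(e_i>0)\le2Q(t_L)\le2L/N$. By Lemma~\ref{lem:tail}(b), $\E e_i^2\le C_1s^2L/N$ and $\E e_i^4\le Cs^4L/N$. Chebyshev's inequality gives $\|e\|^2\le2C_1s^2L$ with probability $1-O(1/L)$. We choose $\varepsilon_2$ so that this implies $\|e\|\le pqw/6$. Condition on needs for which this holds.

Consider a receiver with $e_i>0$. The function $\psi(x)=\PP(U\le x)$ is nondecreasing and has slope $1/2$ on $[-1,1]$. The sum $\Sigma=\sum_{k\ne i}v_k(\xi_k-p)$ has variance at most $1/16$, so $\PP(|\Sigma|\le1/2)\ge3/4$. As $v_i\le1/2$,
\[
\E\big[(\xi_i-p)\mathbf 1_{\rm accept}\big]=pq\,\E\big[\psi(\Sigma+qv_i)-\psi(\Sigma-pv_i)\big]\ge\tfrac38pq\,v_i .
\]
Let $V_i$ be the sum of $(\xi_i-p)\mathbf 1_{\rm accept}$ over the thinning stage. Then $\E V_i\ge3pqwe_i/(16\|e\|)\ge e_i$. In the $w+y$ transmissions of batch 1 after the plain stage, the receiver is ON $p(w+y)+V_i+W_i$ times. Here $W_i$ is, given the thinning stage, a sum of at most $2w$ independent centered Bernoulli variables. The need is at most $pw+1+e_i$, so failure to decode requires $(V_i-\E V_i)+W_i<1-py$. By Hoeffding's inequality this has probability at most $2\exp(-cy^2/w)\le2s^{-4}$. The expected number of receivers with $e_i>0$ is at most $2L$.

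Now consider a receiver with $1\le r_i\le\lceil pw\rceil$. Its channel does not enter \eqref{eq:rule}, so it fails with probability $\PP(Z_{w+y}<r_i)$. Apply the lower bound in \eqref{eq:hazard} of Appendix~\ref{app:tail} with $r_i$ in place of $K$. For $w+y/2\le t<w+y$ that bound is at least $cy/w$. Hence
\[
\PP(Z_{w+y}<r_i)\le\exp(-cy^2/w)\,\PP(Z_w<r_i)\le s^{-4}\,\PP(Z_w<r_i).
\]
Averaged over the needs, $\sum_i\PP(Z_w<r_i)$ equals $NQ(t_L)\le L$. The total failure probability is thus $O(1/L+Ls^{-4})=O(1/L)$, which proves the claim.

The claim and Lemma~\ref{lem:tail}(c) give $\E\min\{n_1,t_1\}\le t_L+O(s)=\tau-s\ln L+O(s)$. Therefore
\begin{equation}\label{eq:up2}
\E T^{ST}\le b\tau-2(b-1)s\ln\min\{s/\ln s,\ \ell\}+O(bs).
\end{equation}

\subsubsection{\textbf{All policies, $s\le\ell$}}

For the two lower bounds, fix a feasible policy. By Lemma~\ref{lem:LR} we may assume $\E T\le b\tau$. In the present range $\tau=O(\ell^3)$.

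Let $u=\lceil A_1s^2\ell_2\rceil$ for a large constant $A_1$, and let $h(r)=\PP(Z_u<r)$. We treat the last $u$ transmissions of a batch separately from the others.

\begin{lemma}\label{lem:cap}
If $t_*\le t\le t_1$, then $u<t$ and $\E\min\{h(K-Z_{t-u}),\ell^{-5}\}\ge Q(t)/2$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:tail}(a), $u<t$ and $\gamma=p-K/t\asymp1/s$. Write $Z_t=Z_{t-u}+Y$ and $r=K-Z_{t-u}=(K-Z_t)+Y$. Condition on $Z_t<K$. Then $K-Z_t$ has mean $O(s)$ by Lemma~\ref{lem:tail}(b). Given $Z_t$, the variable $Y$ is hypergeometric, with mean at most $(p-\gamma)u$ and variance at most $u/4$. By the inequalities of Markov and Chebyshev, $r\le(p-\gamma/2)u$ with conditional probability $1-O(s^2/u)\ge1/2$. For such $r$, Hoeffding's inequality gives $h(r)\le\exp(-\gamma^2u/2)\le\ell^{-5}$. Thus, unconditionally,
\[
\E\big[h(r)\mathbf 1_{h(r)\le\ell^{-5}}\big]=\PP\big(Z_t<K,\ h(r)\le\ell^{-5}\big)\ge Q(t)/2. \qedhere
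\]
\end{proof}

If $K>u$, then $h(K)=1$. If $K\le u$, then $s^2\asymp1+K/\ell$ forces $s=O(1)$ and $u=O(\ell_2)$, so $h(K)\ge q^u\ge\ell^{-C}$. In both cases $k=\lceil\ell^5/h(K)\rceil$ satisfies $\ln k=O(\ell_2)$.

Call a slot \textit{$j$-active} if some receiver has ID $j$ at its start. Call it a \textit{$j$-front} slot if, in addition, at most $k$ receivers have a smaller ID. Batch $j$ is sent only in $j$-active slots. A slot is active for at most $N$ batches and is a front slot for at most $k+1$. Put $R_1=N^2$ and $R_2=\lceil(k+1)\tau^2\rceil$. Let $\mathcal A_j$ be the event that there are more than $R_1$ $j$-active slots or more than $R_2$ $j$-front slots. By Markov's inequality,
\begin{equation}\label{eq:Aj}
\sum_j\PP(\mathcal A_j)\le\frac{Nb\tau}{R_1}+\frac{(k+1)b\tau}{R_2}\le\frac{2b}\tau .
\end{equation}
Whether a slot is $j$-active is known before its channels are revealed. The channel vectors of successive $j$-active slots are therefore i.i.d., also conditionally on the history at a stopping time. We extend this sequence by independent copies when it ends.

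With a large constant $A_2$, put $L_j=A_2u\ell_2$, except that $L_b=A_2\ell_2$ if $K>u$. Fix $j$ and write $L=L_j$ and $t=t_L$. We show that
\begin{equation}\label{eq:nj}
\PP(n_j\le t,\ \mathcal A_j^c)\le2/\tau .
\end{equation}

For a fixed set of $t-u$ of the first $R_1$ active slots, let $Y_i$ count those in which receiver $i$ is ON. The variables $\min\{h(K-Y_i),\ell^{-5}\}$ are independent, and their sum has mean at least $qL/2$ by Lemma~\ref{lem:cap}. By Chernoff's bound,
\begin{equation}\label{eq:W}
\sum_ih(K-Y_i)\ge qL/4
\end{equation}
except with probability $\exp(-q\ell^5/16)$. There are at most $R_1^t=\exp(O(\ell^4))$ such sets. So \eqref{eq:W} holds for all of them except with probability $1/\tau$.

When it does and $\mathcal A_j$ fails, we have $n_j>t-u$. Moreover, the needs $r_i$ for batch $j$ after its $(t-u)$-th transmission satisfy $W=\sum_ih(r_i)\ge qL/4$. To bound the remaining probability, condition only on the history up to that transmission, and suppose that $W\ge qL/4$. A fixed set of $u$ later active slots meets all the needs with probability $\prod_i(1-h(r_i))\le\exp(-W)$. We bound the conditional probability of $\{n_j\le t\}\cap\mathcal A_j^c$ by the first of the following cases that applies.
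\begin{itemize}
\item Suppose that $j=b$ and $K>u$. If a receiver has a smaller ID, it needs $K>u$ packets and $n_j\le t$ is impossible. Otherwise all remaining slots carry batch $b$, and the probability is at most $\exp(-qL/4)$.
\item Suppose that more than $k$ receivers have a smaller ID. Then $W\ge kh(K)\ge\ell^5$, and the probability is at most $R_1^u\exp(-\ell^5)$.
\item Otherwise all later $j$-active slots are $j$-front slots, and the probability is at most $R_2^u\exp(-qL/4)$.
\end{itemize}
Since $\ln R_2=O(\ell_2)$, each bound is at most $1/\tau$ when $A_2$ is large. This proves \eqref{eq:nj}.

By \eqref{eq:Aj} and \eqref{eq:nj}, $\E T\ge\sum_jt_{L_j}\PP(n_j>t_{L_j})\ge\sum_jt_{L_j}-O(b)$. Here $L_j\le\ell^3$, $\ln L_j\le2\ln s+O(\ell_3)$ and $\ln L_b=O(\ell_3)$. Lemma~\ref{lem:tail}(c) now gives
\begin{equation}\label{eq:low1}
T^*\ge b\tau-(b-1)s\,(2\ln s+O(\ell_3)).
\end{equation}

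\subsubsection{\textbf{All policies, $s\ge\ell$}}

In this range $K\asymp s^2\ell$ and $\Delta\asymp K/s$. Let the \textit{waste} $\omega_t$ be the fraction of all receivers that are ON in slot $t$ and accept nothing. By Wald's identity,
\begin{equation}\label{eq:wald}
\E\sum_{t\le T}\omega_t=p\,\E T-F\le pb\Delta .
\end{equation}
Let $D_j$ be the first time at which everyone has decoded batch $j$, with $D_0=0$. \textit{Phase $j$} consists of the slots in $(D_{j-1},D_j]$. In such a slot, a \textit{leader} is a receiver that has already decoded batch $j$. Let $\lambda_tN$ be the number of leaders and $\hat\lambda_tN$ the number of ON leaders.

Let $a_i\in[0,K]$ be the number of packets of batch $j$ that receiver $i$ holds at time $D_{j-1}$. Let $G$ consist of $\lceil N/2\rceil$ receivers with the smallest $a_i$, and let $m_j=\max_{i\in G}a_i$. The next lemma says that an efficient policy keeps the receivers close together.

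\begin{lemma}\label{lem:sync}
$\E\sum_{t\le T}\lambda_t=O(b\Delta)$ and $\sum_j\E m_j=O(b\Delta)$.
\end{lemma}

\begin{proof}
Before slot $t$, choose a receiver $i_t$ with the fewest packets. The minimum packet count can increase only if $i_t$ is served, so this happens in at least $F$ slots. Let $I_t$ indicate that $i_t$ is ON but not served. Then $\E\sum_{t\le T}I_t\le p\,\E T-F$. If $i_t$ is served, no leader is. Hence $\mathbf 1_{i_t\text{ ON}}\,\hat\lambda_t\le I_t+\omega_t$. The left side has conditional mean $p^2\lambda_t$, because $i_t$ is not a leader. The first claim follows from \eqref{eq:wald}.

We have $m_1=0$. For $j\ge2$, receiver $i$ is a leader in at least $a_i$ slots of phase $j-1$. Indeed, either it obtained all $a_i$ packets during that phase, or it was a leader throughout the phase, which has at least $K$ slots. At least half of the receivers have $a_i\ge m_j$. So $m_j$ is at most twice the sum of $\lambda_t$ over phase $j-1$.
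\end{proof}

Now put $L_j=\lceil\ell^2\rceil$ for $j<b$ and $L_b=1$. Fix $j$, write $L=L_j$ and $m=m_j$, and let $\E_j$ denote expectation given the history up to $D_{j-1}$. We show that
\begin{equation}\label{eq:phase}
\E_j\sum_{\text{phase }j}\omega_t\ \ge\ pt_L-K-C\Big(s+\frac ms+\frac1\ell\,\E_j\sum_{\text{phase }j}\lambda_t\Big).
\end{equation}
If $m>K/2$ this is trivial for large $C$, because $pt_L-K=O(K/s)$.

Let $m\le K/2$. Put $\nu=\lfloor(K-m-\Delta)/p\rfloor$ and $\sigma=D_{j-1}+\nu$. Let $Y_i$ be the number of ON slots of receiver $i$ in $(D_{j-1},\sigma]$. Then $r_i=(K-a_i-Y_i)_+$ is the need that it would have at time $\sigma$ if it were always served. Let $H$ consist of the $L$ members of $G$ with the smallest $Y_i$, with ties broken uniformly at random. A bar denotes an average over all receivers, and a superscript $H$ or $G$ denotes an average over that set.

\begin{lemma}\label{lem:spread}
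$\E_j[r^H-\bar r]\ge pt_L-K-O(s+m/s)$.
\end{lemma}

The proof is in Appendix~\ref{app:spread}. We show that nearly all of the difference $r^H-\bar r$ turns into waste.

Let $r_i'\ge r_i$ be the actual need for batch $j$ at time $\sigma$. If $r_i'>0$, then receiver $i$ was ON and unserved at least $r_i'-r_i$ times in $(D_{j-1},\sigma]$. So the waste of phase $j$ up to time $\sigma$ is at least $\bar r'-\bar r$.

For $\sigma<t\le D_j$, let $f_t$ be the ON fraction of all receivers and $g_t$ the ON fraction of $H$. Over those of these slots that carry batch $j$, the sum of $f_t-\omega_t$ equals $\bar r'$, and the sum of $g_t$ is at least $r^H$. In any other such slot,
\[
\omega_t\ge f_t-\hat\lambda_t\ge f_t-g_t-(\hat\lambda_t-g_t)_+ .
\]
Adding these statements gives
\begin{equation}\label{eq:path}
\sum_{\text{phase }j}\omega_t\ge r^H-\bar r+\sum_{\sigma<t\le D_j}(f_t-g_t)-\sum_{\sigma<t\le D_j}(\hat\lambda_t-g_t)_+ .
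\end{equation}
This also holds if $D_j\le\sigma$, since then every $r_i$ is zero. For $j=b$ the last sum can be omitted, because every slot of phase $b$ carries batch $b$.

The set $H$ is known at time $\sigma$, so the sum of $f_t-g_t$ has mean zero by optional stopping. For the last sum with $j<b$, condition on $H$ and on the history before slot $t$. Suppose there are at least $L$ leaders, and let $g_t'$ be their ON fraction. Then
\[
\E(\hat\lambda_t-g_t)_+\le\lambda_t\E(g_t'-g_t)_+\le\lambda_t\big(\E|g_t'-p|+\E|g_t-p|\big)\le\lambda_t/\sqrt L .
\]
If there are fewer than $L$ leaders, then $\hat\lambda_t<L/N\le1/L$. The term then vanishes unless $g_t=0$, and its mean is at most $\lambda_tq^L$. Both bounds are $O(\lambda_t/\ell)$. Thus \eqref{eq:path} and Lemma~\ref{lem:spread} imply \eqref{eq:phase}.

Sum \eqref{eq:phase} over $j$. By Lemma~\ref{lem:sync}, the errors total $O(bs+b\Delta/s+b\Delta/\ell)=O(bs)$. By \eqref{eq:wald}, $\E T\ge\sum_jt_{L_j}-O(bs)$, and Lemma~\ref{lem:tail}(c) gives
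\begin{equation}\label{eq:low2}
T^*\ge b\tau-2(b-1)s\ell_2-O(bs).
\end{equation}

\subsubsection{\textbf{Completion of the proof}}

Recall that $T^*\le\E T^{ST}$ and $b\le2(b-1)$. Put $\mu=\min\{s,\ell\}$, so that $\Lambda\asymp\ell_2+\mu^2$. By \eqref{eq:LR}, \eqref{eq:low1} and \eqref{eq:low2},
\[
\Gamma\le(b-1)s\,(\ln\Lambda+O(\ell_3)).
\]
As $\ln\Lambda\ge\ell_3$, this gives the upper bounds in (i) and (ii).

If $s\le\ell_2$, then $\ln\Lambda\asymp\ell_3$, and the lower bounds follow from \eqref{eq:LR} and \eqref{eq:up1}. If $s>\ell_2$, then $\ln\Lambda=2\ln\mu+O(1)$ and $\min\{s/\ln s,\ell\}\ge\mu/\ln\mu$. So \eqref{eq:LR} and \eqref{eq:up2} give
\[
\Gamma\ge(b-1)s\,(\ln\Lambda-2\ln\ln\mu-O(1)).
\]
Here $\ln\ln\mu$ is at most $\ell_3$ and is $o(\ln\Lambda)$. This completes (i) and (ii).

Finally, if $K\ge\ell^3\ell_2^2$, then $s\ge\ell$ and $s/\ln s\ge c\ell$. Statement (iii) follows from \eqref{eq:LR}, \eqref{eq:up2} and \eqref{eq:low2}. \hfill$\blacksquare$

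\section{Expected File Transfer Completion Time}\label{sec:cons}

Keep $p$ fixed and $N\ge N_0$. Theorem~\ref{thm} expresses the optimum through the single-batch quantity $\tau=\sum_{t\ge0}\big(1-(1-Q(t))^N\big)$:
\[
T^*=b\tau-(b-1)s\,(\ln\Lambda+O(\ell_3)).
\]

\subsection{Relative loss of LR}

Since $\tau\asymp s^2\ell$, $\Delta\asymp s\ell$ and $\ln\Lambda=O(\ell_2)$, for all $K\ge1$ and $b\ge2$ we get
\[
\frac{\E T^{LR}}{T^*}-1\asymp\frac{\ln\Lambda}{\ln N+\sqrt{K\ln N}},
\qquad
\frac{\E T^{LR}-F/p}{T^*-F/p}-1\asymp\frac{\ln\Lambda}{\ln N}.
\]
Thus LR is asymptotically optimal as $N\to\infty$, uniformly in $K$ and $b$. This remains true if one counts only the delay beyond the single-receiver time $F/p$. On the other hand, for fixed $N\ge N_0$ and $K$, its relative loss does not vanish as the file grows.

\subsection{Limited feedback}

The modified LR policy of \cite{slh} sends each batch until all receivers acknowledge it. It uses no channel information, and its expected completion time is exactly $b\tau$. Relative to this baseline, and for $b\ge2$, knowledge of the current channels is worth $\Theta(s\ln\Lambda)$ slots per batch. By \eqref{eq:LR}, LR obtains only a fraction $O(1/\ln\Lambda)$ of this benefit. ST obtains a constant fraction for every $K$, and a fraction $1-o(1)$ when $K\ge(\ln N)^{1+\varepsilon}$.

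\section{Conclusions}\label{sec:concl}

For a fixed ON probability and many receivers, LR is suboptimal for every batch size once the file has two batches. We determined the order of its loss for all $K$, and the leading constant for $K\ge(\ln N)^{1+\varepsilon}$. The ST policy attains the corresponding gains.

The results are asymptotic in $N$. We did not optimize the threshold $N_0$, which is very large in our proof, and we make no claim about the size of the gain in small systems. The leading constant for $K=O(\ln N)$ remains open, as does the extension to unequal or correlated channels.

\appendices

\section{Proof of Lemma \ref{lem:tail}}\label{app:tail}

Let $d=pt-K>0$, so that $p(t-K)=qK+d$. For $1\le k<K$,
\begin{equation}\label{eq:ratio}
\frac{\PP(Z_t=k-1)}{\PP(Z_t=k)}=\frac{kq}{(t-k+1)p}\le\rho:=\frac{qK}{qK+d}.
\end{equation}
Hence $\PP(Z_t=K-1)\ge(1-\rho)Q(t)$ and $\E[K-Z_t\mid Z_t<K]\le1/(1-\rho)$. Define
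\[
\eta(t)=1-\frac{Q(t+1)}{Q(t)}=\frac{p\,\PP(Z_t=K-1)}{Q(t)}\le p .
\]
De Moivre's identity, which follows by telescoping, states that $\E[(pt-Z_t)\mathbf 1_{Z_t<K}]=p(t-K+1)\PP(Z_t=K-1)$. Together with the preceding bounds it gives, for every $K\ge1$ and $t>K/p$,
\begin{equation}\label{eq:hazard}
\frac{pd}{qK+d}\le\eta(t)\le\frac{pd}{qK+d}+\frac pd .
\end{equation}

\textit{Parts (a) and (b).} Let $t^\circ$ be the least $t$ with $d\ge\sqrt K$. Then $Q(t^\circ)\ge c$, by the central limit theorem for large $K$ and by positivity for the remaining $K$. In particular $t^\circ<t_*$. Put $I(d)=\int_0^dx\,dx/(qK+x)\asymp d^2/(K+d)$. Summing \eqref{eq:hazard} gives
\begin{equation}\label{eq:sum}
\sum_{t^\circ\le t'<t}\eta(t')=I(d)+O\big(1+\ln(d/\sqrt K)\big)=I(d)+O\big(\ln(2+I(d))\big).
\end{equation}
For $t_*\le t\le t_1$ we have $-\ln Q(t)\asymp\ell$. Also $-\ln(1-\eta)\asymp\eta$, since $\eta\le p$. Thus $I(d)\asymp\ell$, which means that $d\asymp\ell+\sqrt{K\ell}\asymp s\ell$ and $t\asymp K+\ell\asymp s^2\ell$. It follows that $1-\rho\asymp1/s$ and $\eta(t)\asymp1/s$. This proves (a). As $\rho$ decreases in $t$, \eqref{eq:ratio} and \eqref{eq:hazard} also prove (b).

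\textit{Part (c).} We have $\ln(Q(t_L)/Q(t_1))=\ln L+O(1)$. If $s\le2$, the claim follows from (a). If $s>2$, then $K\asymp s^2\ell$, and $\eta=O(1/s)$ on $[t^\circ,t_1]$. For $t_L\le t\le t_1$, \eqref{eq:sum} therefore gives
\[
\ell+O(\ell_2)=-\ln Q(t)=(1+O(1/s))\frac{d^2}{2qK}+O(\ell_2).
\]
With $\delta=1/s+\ell_2/\ell$ we obtain $d=(1+O(\delta))\sqrt{2qK\ell}$. By \eqref{eq:hazard}, $-\ln(1-\eta(t))=(1+O(\delta))/s$. Sum over $t_L\le t<t_1$, and use the bound $t_1-t_L=O(s(1+\ln L))$ from (a). This gives $t_1-t_L=s\ln L+O(s+\delta s\ln L)=s\ln L+O(s+\ln L)$.

\textit{Part (d).} The event $X_{(L)}\le t$ says that a Binomial$(n,Q(t))$ variable is less than $L$. By Chebyshev's inequality its probability is at most $4L/(nQ(t))$. By (b), these bounds sum to $O(s)$ over $t_*\le t<t_L$. At least half of the $n$ copies are at most $X_{(L)}$, so
\[
\E(t_*-X_{(L)})_+^2\le2\,\E(t_*-X)^2=O(s^2\ell^2).
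\]
Since $\PP(X_{(L)}\le t_*)=O(L/\sqrt N)$, the Cauchy--Schwarz inequality gives $\E(t_*-X_{(L)})_+=O(s)$. Adding the two ranges proves the first bound. Finally, $\E(X_{(1)}-t_1)_+\le\sum_{t\ge t_1}NQ(t)=O(s)$ by (b). \hfill$\blacksquare$

\section{Proof of Lemma \ref{lem:spread}}\label{app:spread}

Given the history up to $D_{j-1}$, the $Y_i$ are independent Binomial$(\nu,p)$ variables. So $H$ is a uniformly random $L$-subset of $G$, and
\[
\E_jr^H\ge K-a^G-\E_jY^H .
\]
Put $a_i'=\min\{a_i,m\}$. Its average over all receivers is at least $a^G$. Since $K-m\ge p\nu+\Delta$,
\[
r_i\le(K-a_i'-Y_i)_+\le K-a_i'-Y_i+(Y_i-p\nu-\Delta)_+ .
\]
As $(x-\Delta)_+\le x^2/(4\Delta)$, the last term has mean at most $K/(4\Delta)=O(s)$. Therefore
\begin{equation}\label{eq:sp}
\E_j[r^H-\bar r]\ge\E_j[p\nu-Y^H]-O(s).
\end{equation}

Let $X_i$ be the number of slots after $D_{j-1}$ until receiver $i$ has been ON $K$ times. Given $X_i=x$, the mean of $Y_i$ is $K+p(\nu-x)$ if $x\le\nu$, and is $\nu(K-1)/(x-1)\le\nu K/x$ if $x>\nu$. Thus
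\[
\E_j[p\nu-Y_i\mid X_i=x]\ge\varphi(x):=(px-K)\min\{1,\nu/x\}.
\]
The function $\varphi$ is increasing. It is $4$-Lipschitz, because $m\le K/2$ and $\Delta=O(K/\ell)$ imply $\nu\ge K/4$.

By the choice of $H$, the average $Y^H$ is at most the average of $Y_i$ over the $L$ members of $G$ with the largest $X_i$. Condition on all the $X_i$ and apply Lemma~\ref{lem:tail}(d) with $n=|G|$. This gives
\[
\E_j[p\nu-Y^H]\ge\E_j\varphi(X_{(L)})\ge\varphi(t_L)-O(s).
\]
Finally, $0<t_L-\nu=O(m+\Delta)$ and $(pt_L-K)/t_L=O(1/s)$. Hence $\varphi(t_L)=pt_L-K-O((m+\Delta)/s)$. Since $\Delta/s\asymp\ell\le s$, the lemma follows from \eqref{eq:sp}. \hfill$\blacksquare$

\begin{thebibliography}{11}

\bibitem{ho} T. Ho, M. M\'edard, R. Koetter, D. R. Karger, M. Effros, J. Shi and B. Leong, ``A random linear network coding approach to multicast,'' \textit{IEEE Trans. Inf. Theory}, vol.~52, no.~10, pp.~4413--4430, 2006.

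\bibitem{chunk} P. Maymounkov, N. J. A. Harvey and D. S. Lun, ``Methods for efficient network coding,'' in \textit{Proc. Allerton Conference}, 2006.

\bibitem{sl1} E. Skevakis and I. Lambadaris, ``Decoding and file transfer delay balancing in network coding broadcast,'' arXiv:1603.07650, 2016.

\bibitem{sl2} E. Skevakis and I. Lambadaris, ``Optimal control for network coding broadcast,'' arXiv:1610.06974, 2016.

\bibitem{slh} E. Skevakis, I. Lambadaris and H. Halabian, ``Delay optimal scheduling for chunked random linear network coding broadcast,'' arXiv:1706.02328, 2017.

\bibitem{slhj} E. Skevakis, I. Lambadaris and H. Halabian, ``Scheduling for optimal file-transfer delay using chunked random linear network coding broadcast,'' \textit{ACM Trans. Model. Perform. Eval. Comput. Syst.}, 2019, doi:10.1145/3340242.

\bibitem{ery} A. Eryilmaz, A. Ozdaglar, M. M\'edard and E. Ahmed, ``On the delay and throughput gains of coding in unreliable networks,'' \textit{IEEE Trans. Inf. Theory}, vol.~54, no.~12, pp.~5511--5524, 2008.

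\bibitem{swapna} B. T. Swapna, A. Eryilmaz and N. B. Shroff, ``Throughput-delay analysis of random linear network coding for wireless broadcasting,'' arXiv:1101.3724, 2011.

\bibitem{xie} N. Xie and S. Weber, ``Delay on broadcast erasure channels under random linear combinations,'' arXiv:1310.4412, 2013.

\bibitem{gopala} P. K. Gopala and H. El Gamal, ``On the throughput-delay tradeoff in cellular multicast,'' arXiv:cs/0506020, 2005.

\bibitem{thin} R. Dwivedi, O. N. Feldheim, O. Gurel-Gurevich and A. Ramdas, ``The power of online thinning in reducing discrepancy,'' arXiv:1608.02895, 2016.

\end{thebibliography}

\end{document}
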